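\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\title{All Nuclear Norm Minimization Problems\\ with a Unique Rational Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

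\begin{document}
\maketitle

\begin{abstract}
Nuclear norm minimization usually calls for an iterative solver. The noiseless Low-Rank Representation (LRR) problem is an exception: Liu, Sun and Yan proved that under the constraint $X=AZ$ the minimizer is unique and has a closed form. We determine all linear maps $\cA$ on real matrices for which
\[
\min_Z\ \norm{Z}_*,\qquad\text{s.t.}\quad \cA(Z)=b,
\]
has a unique minimizer for every $b$, given by a rational function of $b$. There are exactly two families, and we solve both. The first strictly contains LRR and has a linear solution. The second is solved by a rank-one truncation. We also show that if the minimizer is always unique and sometimes has rank at least two, then differentiability outside finitely many hyperplanes already forces the first family. The main step is to prove that such a formula makes optimality depend only on column and row spaces.
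\end{abstract}

\section{Introduction}
Data in machine learning and computer vision often lie near a union of low-dimensional subspaces. LRR \cite{lrr} looks for this structure by expressing a data matrix $X$ in a dictionary $A$, with a coefficient matrix of small nuclear norm. For clean data the problem is
\begin{equation}\label{eq:lrr}
\min_Z\ \norm{Z}_*,\qquad\text{s.t.}\quad X=AZ.
\end{equation}
Liu, Sun and Yan \cite{lsy} showed that, whenever it is feasible, \eqref{eq:lrr} has exactly one minimizer, which equals $A^\dagger X$. They noted that their method handles a whole category of problems, among them the constraint $X=AZB$.

This theorem has since been developed in several ways. Yu and Schuurmans \cite{ys} proved that $A^\dagger XB^\dagger$ minimizes every unitarily invariant norm subject to $X=AZB$. Fadili, Nghia and Phan \cite{fnp1} proved that the solution of \eqref{eq:lrr} is a strong minimizer. Zhang, Lin and Zhang \cite{zlz} solved the latent version of LRR and found that its solution is not unique. Formulas and reductions for related approximation problems appear in \cite{wll,dlz}. For general constraints, uniqueness at a given solution is characterized in \cite{hp,fnp2}, and Noferini and Poloni \cite{np} characterize the affine spaces whose nearest points can be chosen independently of the unitarily invariant norm.

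None of these results says how large the category of \cite{lsy} can be made. To answer this we consider
\begin{equation}\label{eq:main}
\min_{Z\in\R^{m\times n}}\ \norm{Z}_*,\qquad\text{s.t.}\quad \cA(Z)=b,
\end{equation}
where $\cA:\R^{m\times n}\to\R^d$ is any nonzero linear map. After deleting redundant equations we may assume that $\cA$ is onto. We say that \eqref{eq:main} has a \emph{unique rational solution} if it has exactly one minimizer $Z^*(b)$ for every $b$, and there are a matrix polynomial $N$ and a nonzero scalar polynomial $\delta$ with
\[
Z^*(b)=N(b)/\delta(b)\qquad\text{whenever }\delta(b)\neq0.
\]
This covers every formula built from the data by sums, products and inverses. The coefficients may depend on $\cA$ in any way.

A \emph{linear} solution is the same as a projection with kernel $\ker\cA$ that is contractive for the nuclear norm. Over the complex field such projections were described by Arazy and Friedman \cite{af}; see also \cite{fr}, and \cite{stacho} for a failure of that theory over the reals. The shape of our first family, in which one corner of a matrix is coupled to the opposite corner by a contraction, is familiar from that work. Those results assume linearity, however, and we do not use them. Our main contribution is to identify all nonlinear rational solutions and to rule out every other constraint.

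\section{The Closed-Form Solutions to Problem \eqref{eq:main}}
We write $\norm{\cdot}$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\ip{Y}{Z}=\tr(Y^TZ)$. Let $\cS$ be the range of the adjoint $\cA^*$. Two constraints are \emph{equivalent} if they have the same $\cS$, that is, if they differ by a linear recombination of their equations. Given $U$ and $V$ with orthonormal columns, we complete them to orthogonal matrices and write
\[
[U,U_\perp]^T\,Z\,[V,V_\perp]=\begin{bmatrix}Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\end{bmatrix}.
\]
Blocks may be empty, and $\diag(\cdot,\cdot)$ refers to these coordinates.

\begin{theorem}[Uniqueness and closed form]\label{thm:main}
Problem \eqref{eq:main} has a unique rational solution if and only if its constraint is equivalent to one of the following two types.
\begin{enumerate}
\item[\rm(I)] For some $U\in\R^{m\times p}$ and $V\in\R^{n\times q}$ with orthonormal columns, the constraint is
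\[
Z_{11}+\cK(Z_{22})=M,
\]
where $M\in\R^{p\times q}$ is the data and $\cK$ is a linear map with $\norm{\cK(W)}_*<\norm{W}_*$ for all $W\ne0$. The minimizer is then
\[
Z^*=UMV^T.
\]
\item[\rm(II)] For every $x\neq0$, the largest singular value of $\cA^*(x)$ is simple and equals $|x|$. The minimizer is then the best rank-one approximation of $Y=\cA^*(b)$. For $b\ne0$ this is
\begin{equation}\label{eq:II}
Z^*=\frac{Y\operatorname{adj}(|b|^2I-Y^TY)}{\tr\operatorname{adj}(|b|^2I-Y^TY)}.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem of \cite{lsy} is the sufficiency of type (I) when $\cK=0$, $V=I$, and $U$ is a basis of the row space of $A$. Beyond rank one, formulas that are far from rational yield nothing more.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that the minimizer of \eqref{eq:main} is unique for every $b$ and has rank at least two for some $b$. If $Z^*(\cdot)$ is differentiable outside a finite union of affine hyperplanes, then the constraint is equivalent to one of type {\rm(I)}. In particular, $Z^*(\cdot)$ is linear.
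\end{theorem}

Theorem \ref{thm:main} has three corollaries. The first solves a two-term matrix equation.

\begin{corollary}\label{cor:two}
Let $A_1$ have full row rank and $B_1$ full column rank. Suppose that $A_1A_2^T=0$, $B_1^TB_2=0$ and $\|A_1^\dagger A_2\|\,\|B_2B_1^\dagger\|<1$. Then $A_1^\dagger XB_1^\dagger$ is the unique minimizer of $\norm{Z}_*$ subject to $X=A_1ZB_1+A_2ZB_2$.
\end{corollary}

The other two describe the senses in which the category of \cite{lsy} is already complete.

\begin{corollary}\label{cor:pinv}
The least Frobenius norm solution $\cA^\dagger b$ is the unique minimizer of \eqref{eq:main} for every $b$ if and only if the constraint is equivalent to a single equation $X=AZB$.
\end{corollary}

\begin{corollary}\label{cor:system}
Under a system of constraints $X_i=A_iZB_i$, $i=1,\dots,k$, problem \eqref{eq:main} has a unique rational solution if and only if the system is equivalent to a single equation $X=AZB$. For matrix completion, this means that the observed entries form a submatrix.
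\end{corollary}

Three examples show that the alternatives and hypotheses in the theorems are needed.

\emph{Type (II) can be nonlinear.} Constrain $Z\in\R^{3\times2}$ by $z_{11}+z_{22}/\sqrt2=b_1$ and $z_{21}/\sqrt2+z_{32}=b_2$. Then $\cA^*(x)^T\cA^*(x)=(|x|^2I+xx^T)/2$, so the constraint is of type (II), and
\[
Z^*(b)=(b_1^2,\ \sqrt2\,b_1b_2,\ b_2^2)^T\,(b_1,\ b_2)\,/\,|b|^2.
\]
Hence Theorem \ref{thm:rigid} also needs its hypothesis on the rank.

\emph{Uniqueness cannot be dropped.} Constrain $Z\in\R^{3\times3}$ by $\tr Z=t$ and $(z_{12}+z_{21},\,z_{13}+z_{31})^T=x$. The feasible matrix
\[
\frac12\begin{bmatrix}t&x^T\\ x&t\,xx^T/|x|^2\end{bmatrix}
\]
has nuclear norm $\max(|t|,|x|)$. Pairing any feasible matrix with $\pm I$ and with $|x|^{-1}\left[\begin{smallmatrix}0&x^T\\x&0\end{smallmatrix}\right]$ shows that this is optimal. So there is a nonlinear rational minimizer of generic rank two. Uniqueness fails at $t=1$, $x=0$.

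\emph{Hyperplanes cannot be replaced by quadrics.} Prescribe $z_{11},z_{12},z_{21}$ in a $2\times2$ matrix. Since $\norm{Z}_*^2=\norm{Z}_F^2+2|\det Z|$, the optimal $z_{22}$ is unique. It equals $z_{12}z_{21}/z_{11}$ if $|z_{12}z_{21}|<z_{11}^2$, and $z_{11}\operatorname{sign}(z_{12}z_{21})$ otherwise. This solution is nonlinear, attains rank two, and is smooth outside two quadrics.

\medskip
The proofs rest on five lemmas. Let $\nu(b)$ be the optimal value of \eqref{eq:main}, and put
\[
\cM=\{Z:\norm{Z}_*=\nu(\cA(Z))\},\qquad r=\max_{Z\in\cM}\rank Z.
\]
Thus $\cM$ collects the minimizers for all $b$. A \emph{certificate} of $Z$ is a matrix $Y\in\cS$ with $\norm{Y}\le1$ and $\ip{Y}{Z}=\norm{Z}_*$. For subspaces $\cP\subseteq\R^m$ and $\cQ\subseteq\R^n$, let $\cP\otimes\cQ$ be the space of matrices with columns in $\cP$ and rows in $\cQ$. The first lemma is standard duality (see, e.g., \cite{rfp}).

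\begin{lemma}\label{lem:basic}
The function $\nu$ is the norm dual to $x\mapsto\norm{\cA^*(x)}$. Moreover:
\begin{enumerate}
\item[\rm(a)] $Z\in\cM$ if and only if $Z$ has a certificate. A certificate of one minimizer certifies all minimizers with the same $b$.
\item[\rm(b)] Let $Z=U\Sigma V^T\neq0$ be a skinny SVD. A matrix $Y\in\cS$ with $\norm{Y}\le1$ certifies $Z$ if and only if $YV=U$ and $Y^TU=V$. In that case $UHV^T\in\cM$ for every $H\succeq0$.
\item[\rm(c)] The largest singular value of a nonzero $Y\in\cS$ has multiplicity at most $r$.
\item[\rm(d)] $\cM$ is closed and semialgebraic. If the minimizer is always unique, then $\cA:\cM\to\R^d$ is a bijection and its inverse $Z^*$ is continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\nu$ is a quotient of the nuclear norm, so its dual is the restriction of the spectral norm to $\cS$. Since $\ip{\cA^*(x)}{Z}=x^Tb$ for all feasible $Z$, (a) follows. For (b), the sum $\ip{Y}{Z}=\sum_i\sigma_iu_i^TYv_i$ equals $\sum_i\sigma_i$ exactly when $Yv_i=u_i$ and $Y^Tu_i=v_i$ for all $i$. Then $\ip{Y}{UHV^T}=\tr H=\norm{UHV^T}_*$. For (c), $Y/\norm{Y}$ certifies the sum of $u_iv_i^T$ over its leading singular pairs. Finally, $\cM$ is closed by continuity of norms and semialgebraic by the Tarski--Seidenberg theorem. A unique solution $Z^*$ is locally bounded and has a closed graph, so it is continuous.
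\end{proof}

The next lemma is the only place where the form of the solution is used when $r\ge2$.

\begin{lemma}\label{lem:flip}
Suppose that the minimizer is always unique and $r\ge2$. Suppose also that $Z^*$ is rational, or is differentiable outside finitely many affine hyperplanes. Then
\begin{equation}\label{eq:star}
Z\in\cM,\quad \rank Z=r\qquad\Longrightarrow\qquad \spn(Z)\otimes\spn(Z^T)\subseteq\cM.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=U\Sigma V^T\in\cM$ be a skinny SVD of rank $r$. We claim that
\begin{equation}\label{eq:reflect}
U(I-2aa^T)V^T\in\cM\qquad\text{for every unit vector }a\in\R^r.
\end{equation}
The set $\Omega=\{b:\rank Z^*(b)=r\}$ is open. The polar factor and the column space are continuous on matrices of rank $r$, and $\cM$ is closed. So it suffices to prove \eqref{eq:reflect} when $\cA(Z)$ lies in a dense subset of $\Omega$. For symmetric $H$ write $b_H=\cA(UHV^T)$. By Lemma \ref{lem:basic}(b), $Z^*(b_H)=UHV^T$ when $H\succeq0$.

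First, let $Z^*=N/\delta$. By continuity, $\delta Z^*=N$ everywhere. We may assume $\delta(b_\Sigma)\neq0$. The polynomial identity $N(b_H)=\delta(b_H)UHV^T$ holds for $H\succeq0$, and hence for all symmetric $H$. Since $\delta(b_H)\ne0$ for a dense set of $H$, we get $UHV^T\in\cM$ for these $H$, and then for all symmetric $H$. This includes \eqref{eq:reflect}.

Second, let $Z^*$ be differentiable outside finitely many hyperplanes. We may assume that $b_\Sigma$ lies on none of them. The matrices $GG^T$ with $G\in\R^{r\times(r-1)}$ affinely span the symmetric matrices, because $r\ge2$. Therefore the equation of each hyperplane, evaluated at $b_{GG^T}$, is a nonzero polynomial in $G$. So $Z^*$ is differentiable at $b_{GG^T}$ for a dense set of full-rank $G$.

Fix such a $G$ and a unit vector $a$ with $G^Ta=0$, and put $H(t)=GG^T-taa^T$. For $t\le0$ we have $Z^*(b_{H(t)})=UH(t)V^T$. Differentiability gives $Z^*(b_{H(t)})=UH(t)V^T+o(t)$ as $t\downarrow0$. Thus the convex function $t\mapsto\nu(b_{H(t)})$ has right derivative $1$ at $0$, and
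\[
\nu(b_{H(1)})\ge\tr(GG^T)+1=\norm{H(1)}_*.
\]
Hence $UH(1)V^T$ belongs to $\cM$, and so does its polar factor $U(I-2aa^T)V^T$. The vectors $a$ obtained in this way are dense in the sphere, which proves \eqref{eq:reflect}.

Reflections generate the orthogonal group, so repeated use of \eqref{eq:reflect} gives $UOV^T\in\cM$ for every orthogonal $O$. Every square matrix is a product $OH$ with $H\succeq0$, and Lemma \ref{lem:basic}(b) gives \eqref{eq:star}.
\end{proof}

Call a pair $(\mathcal U,\mathcal V)$ of $r$-dimensional subspaces \emph{optimal} if $\mathcal U\otimes\mathcal V\subseteq\cM$. Let $\Gr(\cP)$ be the Grassmannian of $r$-dimensional subspaces of $\cP$.

\begin{lemma}\label{lem:local}
Suppose that the minimizer is always unique, $r\ge2$, and \eqref{eq:star} holds. Then there are subspaces $\cP\subseteq\R^m$ and $\cQ\subseteq\R^n$, of dimensions $p,q\ge r$, such that
\[
d=r(p+q-r)
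\]
and every pair in some nonempty open subset of $\Gr(\cP)\times\Gr(\cQ)$ is optimal.
\end{lemma}
\begin{proof}
\emph{First, we describe $\cS$ at an optimal pair.} Let $U,V$ be any orthonormal bases of the two subspaces. For orthogonal $O$, the matrix $UOV^T$ has a certificate $Y_O=\diag(O,T_O)$, and $\norm{T_O}<1$ by Lemma \ref{lem:basic}(c).

No nonzero member of $\cS$ has the form $\diag(0,W)$. Otherwise $\norm{T_I+tW}=1$ for some $t$, and $\diag(I,T_I+tW)$ contradicts Lemma \ref{lem:basic}(c). Consequently the linear system
\begin{equation}\label{eq:system}
YV=UO,\qquad Y^TU=VO^T,\qquad Y\in\cS,
\end{equation}
has an injective coefficient map, and $Y_O$ is its only solution. Orthogonal matrices span $\R^{r\times r}$, so the block diagonal members of $\cS$ form a space of dimension exactly $r^2$. Therefore
\begin{equation}\label{eq:off}
\cS'=\{(Y_{21},Y_{12}^T):Y\in\cS\}\qquad\text{has dimension }d-r^2.
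\end{equation}

\emph{Second, we find a manifold of optimal pairs.} An optimal pair exists by \eqref{eq:star}, and we use its block coordinates. A member of $\cM$ with invertible $(1,1)$ block $M$ has rank exactly $r$, so it is uniquely of the form $[I;C]\,M\,[I;C']^T$. Let $\cG_0$ be the semialgebraic set of $(C,C')$ with $[I;C][I;C']^T\in\cM$. By \eqref{eq:star}, this is the set of optimal pairs in a standard chart. Also by \eqref{eq:star}, the map
\[
(C,C',M)\mapsto\cA\big([I;C]\,M\,[I;C']^T\big)
\]
is a bijection from $\cG_0\times\mathrm{GL}_r$ onto the nonempty open set $\{b:\det Z^*(b)_{11}\ne0\}$.

Semialgebraic dimension is additive on products and invariant under semialgebraic bijections, and every semialgebraic set is a finite union of connected smooth submanifolds \cite[Sections 2.8 and 2.9]{bcr}. Hence the optimal pairs contain a connected smooth manifold $\cG$ of dimension $d-r^2$.

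\emph{Third, we compute the tangent spaces of $\cG$.} Fix any point of $\cG$, with orthonormal bases $U,V$. A curve in $\cG$ through this point, with smooth orthonormal bases $U(t),V(t)$ starting at $U,V$, has tangent vector
\[
\tau=(E,F)=(U_\perp^T\dot U,\ V_\perp^T\dot V).
\]
These vectors form a space $\cT$ of dimension $d-r^2$. Along the curve, \eqref{eq:system} is consistent and has smooth injective coefficients, so its solution is smooth in $t$. Differentiating \eqref{eq:system} gives
\begin{equation}\label{eq:L}
L_O\tau:=(EO-T_OF,\ FO^T-T_O^TE)=(\dot Y_{21},\dot Y_{12}^T)\in\cS'.
\end{equation}

Use the same formula to define $L_O$ on all pairs $(E,F)$. Let $\Lambda$ be a diagonal matrix with nonzero diagonal entries $\lambda_i$, let $D$ be the diagonal matrix of their signs, and write $\tau\Lambda=(E\Lambda,F\Lambda)$. If $e_i,f_i$ are the columns of $E,F$, then $\norm{T_D}<1$ gives
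\begin{equation}\label{eq:pos}
\ip{L_D\tau}{\tau\Lambda}=\sum_{i=1}^r\Big(|\lambda_i|\big(|e_i|^2+|f_i|^2\big)-2\lambda_i\,e_i^TT_Df_i\Big)>0\qquad(\tau\ne0).
\end{equation}
Taking $\Lambda=I$, we see that the symmetric form $\beta(\tau,\tau')=\ip{L_I\tau}{\tau'}$ is an inner product. In particular $L_I$ is injective, and \eqref{eq:off} and \eqref{eq:L} give $L_I\cT=\cS'$.

Let $\pi$ keep the first columns of $E$ and $F$ and set the others to zero. Since $\beta$ is a sum over columns, $\pi$ is a $\beta$-orthogonal projection. Its compression to $\cT$ is $\beta$-self-adjoint. Let $\tau\in\cT$ be an eigenvector of this compression, with eigenvalue $\lambda$. Then $\pi\tau-\lambda\tau$ is $\beta$-orthogonal to $\cT$. In other words, for $\Lambda=\diag(1-\lambda,-\lambda,\dots,-\lambda)$, the pair $\tau\Lambda$ is orthogonal to $L_I\cT=\cS'$ in the usual inner product. If $\Lambda$ were invertible, this would contradict \eqref{eq:L} and \eqref{eq:pos}. So $\lambda\in\{0,1\}$. As $\beta(\pi\tau,\pi\tau)=\lambda\beta(\tau,\tau)$, we get $\pi\tau=0$ or $\pi\tau=\tau$. The eigenvectors span $\cT$, and thus $\pi\cT\subseteq\cT$.

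The two bases $U$ and $V$ may be rotated independently. It follows that, for $(E,F)\in\cT$,
\[
(Eaa^T,\ Fcc^T)\in\cT\qquad\text{for all unit vectors }a,c\in\R^r.
\]
Choose a unit vector $a'\perp a$, which exists as $r\ge2$. Subtraction gives $(E(aa^T-a'a'^T),0)\in\cT$, and a second application gives $(Eaa^T,0)\in\cT$. The matrices $aa^T$ generate the algebra $\R^{r\times r}$. Hence $(EM,0)\in\cT$ for every $M$, and likewise $(0,FM)\in\cT$. So there are subspaces $\mathcal E,\mathcal F$ with
\begin{equation}\label{eq:tangent}
\cT=(\mathcal E\otimes\R^r)\times(\mathcal F\otimes\R^r),\qquad r(\dim\mathcal E+\dim\mathcal F)=d-r^2.
\end{equation}

\emph{Fourth, we show that $\cP=\spn(U)+U_\perp\mathcal E$ and $\cQ=\spn(V)+V_\perp\mathcal F$ are constant on $\cG$.} Take local coordinates on $\cG$ and smooth orthonormal bases $U,V$. The space $\cP$ is spanned by the columns of $U$ and of its first derivatives, and similarly for $\cQ$. Their dimensions are lower semicontinuous and have a constant sum, so they are locally constant. Thus $\cP$ and $\cQ$ vary smoothly.

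Let $w$ be any smooth local section of $\cP^\perp$. Then $w^TU=0$ and $w^T\partial_\eta U=0$ for every constant direction $\eta$ in the coordinates. Differentiating in a direction $\xi$ and using the symmetry of second derivatives, we obtain
\[
(\partial_\xi w)^TU=0,\qquad(\partial_\xi w)^T\partial_\eta U=-w^T\partial_\xi\partial_\eta U=(\partial_\eta w)^T\partial_\xi U.
\]
At a given point, suppose that $\xi$ corresponds to a tangent vector $(E,F)$ with $Ea=0$ for some $a\neq0$. Then $(\partial_\xi U)a\in\spn(U)$, so $(\partial_\xi w)^T(\partial_\eta U)a=0$ for all $\eta$. By \eqref{eq:tangent}, the vectors $(\partial_\eta U)a$ together with the columns of $U$ span $\cP$. Therefore $\partial_\xi w\in\cP^\perp$. By \eqref{eq:tangent} and $r\geq2$, such directions $\xi$ span the tangent space.

So every derivative of a section of $\cP^\perp$ lies in $\cP^\perp$. This means that the orthogonal projector onto $\cP^\perp$ has derivative zero, and $\cP$ is constant on the connected manifold $\cG$. The same holds for $\cQ$. Now $\cG\subseteq\Gr(\cP)\times\Gr(\cQ)$, and by \eqref{eq:tangent} both manifolds have dimension $r(p-r)+r(q-r)=d-r^2$. Hence $\cG$ is open in the product, and $d=r(p+q-r)$.
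\end{proof}

\begin{lemma}\label{lem:global}
Under the hypotheses of Lemma \ref{lem:local}, $\cM=\cP\otimes\cQ$, and the constraint is equivalent to one of type {\rm(I)}.
\end{lemma}
\begin{proof}
First, we prove that every pair in $\Gr(\cP)\times\Gr(\cQ)$ is optimal. Let $\mathcal O$ be the interior of the set of optimal pairs in this connected analytic manifold. It is nonempty by Lemma \ref{lem:local}. The linear map that sends $Y\in\cS$ to its off-diagonal part depends analytically on the pair. By \eqref{eq:off} its rank is $d-r^2$ on $\mathcal O$, so its larger minors vanish identically. Thus, at every pair, the block diagonal members of $\cS$ form a space of dimension at least $r^2$.

Take a pair in the closure of $\mathcal O$. It is optimal because $\cM$ is closed. Choose orthonormal bases $U,V$ continuously near it. The coefficient map of \eqref{eq:system} is injective at this pair, and hence at all nearby pairs. At those pairs $Y\mapsto Y_{11}$ is injective on the block diagonal members of $\cS$, so it maps them onto $\R^{r\times r}$. Hence \eqref{eq:system} with $O=I$ has a unique solution $\diag(I,T_I)$, which depends continuously on the pair. The inequality $\norm{T_I}<1$ persists nearby, so $UV^T\in\cM$, and the nearby pairs are optimal by \eqref{eq:star}. Thus $\mathcal O$ is closed, and it is the whole manifold.

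Second, we count dimensions. By transposing the problem we may assume $p\le q$. We have shown that all matrices of rank at most $r$ in $\cP\otimes\cQ$ lie in $\cM$. A matrix of rank at most $2r$ in $\cP\otimes\cQ$ is a difference of two of them. Since $\cA$ is injective on $\cM$, it is injective on $\cP'\otimes\cQ$ for any $\cP'\subseteq\cP$ of dimension $\min(p,2r)$. Therefore
\[
\min(p,2r)\,q\le d=r(p+q-r)<2rq.
\]
This forces $p<2r$, and then $pq\le d=pq-(p-r)(q-r)$. So $p=r$ and $d=pq$. It follows that $\cP\otimes\cQ\subseteq\cM$ and that $\cA$ maps $\cP\otimes\cQ$ bijectively onto $\R^d$. By uniqueness, $\cM=\cP\otimes\cQ$.

Third, we identify the constraint. Now let $U,V$ be orthonormal bases of $\cP,\cQ$. The adjoint of the bijection just found shows that $Y\mapsto Y_{11}$ is a bijection from $\cS$ onto $\R^{p\times q}$. So the other blocks of $Y\in\cS$ are linear functions $Y_{12}(C)$, $Y_{21}(C)$, $Y_{22}(C)$ of $C=Y_{11}$.

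Let $CC^T=I$. A certificate of $UCV^T\in\cM$ satisfies $Y^TU=VC^T$ and $YVC^T=U$, which gives
\[
Y_{11}=C,\qquad Y_{12}(C)=0,\qquad Y_{21}(C)\,C^T=0.
\]
Such matrices $C$ span $\R^{p\times q}$, so $Y_{12}$ vanishes identically. Write $C=\sum_i\varepsilon_ic_i^T$, where the $\varepsilon_i$ are the standard basis of $\R^p$ and the $c_i\in\R^q$ are orthonormal. Changing the signs of the $c_i$ independently gives $Y_{21}(\varepsilon_ic_i^T)c_j=0$ for all $i,j$. Since $p\ge2$, the vector $c_j$ can be $c_i$ itself or any unit vector orthogonal to it. Hence $Y_{21}$ also vanishes identically.

Thus $\cS=\{\diag(C,Y_{22}(C)):C\in\R^{p\times q}\}$. If $\cK$ is the adjoint of $Y_{22}(\cdot)$, this is the space $\cS$ of the constraint $Z_{11}+\cK(Z_{22})=M$. When $CC^T=I$, the matrix $\diag(C,Y_{22}(C))$ is a certificate and $C$ already has $r$ singular values equal to $1$. So $\norm{Y_{22}(C)}<1$ by Lemma \ref{lem:basic}(c). For $W\ne0$ we conclude that
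\[
\norm{\cK(W)}_*=\max_{CC^T=I}\ip{Y_{22}(C)}{W}<\norm{W}_*.\qedhere
\]
\end{proof}

The case $r=1$ needs a different argument. As in the theory of hyperbolic polynomials \cite{hv}, it exploits the fact that a factor of the characteristic polynomial of a symmetric matrix has only real roots.

\begin{lemma}\label{lem:one}
If \eqref{eq:main} has a unique rational solution and $r=1$, then $\mu(x)=\norm{\cA^*(x)}^2$ is a positive definite quadratic form.
\end{lemma}
\begin{proof}
For $x\ne0$, Lemma \ref{lem:basic}(c) says that $\mu(x)$ is a simple root of
\[
\chi(s,x)=\det\big(sI-\cA^*(x)^T\cA^*(x)\big).
\]
So the norm $\sqrt\mu$ is real analytic away from $0$. It is strictly convex, since if its unit sphere contained a segment, analyticity would make it contain a whole line. Put $\varphi=\nu^2$. For a smooth, strictly convex norm and its dual, the duality maps $\frac12\nabla\mu$ and $\frac12\nabla\varphi$ are mutually inverse homeomorphisms of $\R^d$, and
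\begin{equation}\label{eq:dual}
\varphi(b)=\mu\big(\tfrac12\nabla\varphi(b)\big)\qquad\text{for all }b\in\R^d.
\end{equation}
Since $r=1$, we have $\varphi(b)=\norm{Z^*(b)}_F^2$. Hence, where $\delta\neq0$, both $\varphi$ and $\nabla\varphi$ are rational functions whose denominators are powers of $\delta$.

The polynomial $\chi$ is monic in $s$ and has finitely many irreducible factors in $\R[s,x]$. One of them, $\psi$, which we take monic in $s$, vanishes at $(\mu(x),x)$ for all $x$ in a nonempty open set. The resultant with respect to $s$ gives the following alternative for any polynomial $h(s,x)$: either $\psi$ divides $h$, or, for all $x$ outside a proper algebraic set, $h(\cdot,x)$ vanishes at no root of $\psi(\cdot,x)$. The second case holds for $h=\partial_s\psi$. Define
\[
g(s,x)=-\frac{\nabla_x\psi(s,x)}{2\,\partial_s\psi(s,x)}.
\]
Implicit differentiation gives $g(\mu(x),x)=\frac12\nabla\mu(x)$ on a nonempty open set. As $\frac12\nabla\mu$ is a homeomorphism, we may shrink this set so that, at $s=\mu(x)$,
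\begin{equation}\label{eq:conj}
\delta(g(s,x))\neq0,\qquad\varphi(g(s,x))=s,\qquad\tfrac12(\nabla\varphi)(g(s,x))=x.
\end{equation}

Insert the rational expressions for $\varphi$ and $\nabla\varphi$ and clear denominators. By the alternative, $\psi$ divides the numerators of the two equations in \eqref{eq:conj}, and it does not divide the numerator of $\delta(g)$. Now take $x\in\R^d$ outside a suitable proper algebraic set, and let $s$ be \emph{any} root of $\psi(\cdot,x)$. This root is simple. It is also real, being an eigenvalue of a symmetric matrix. So $g(s,x)$ is a real vector that satisfies \eqref{eq:conj}, and \eqref{eq:dual} gives $s=\mu(x)$.

Thus $\psi$ has degree one in $s$, and $\mu$ agrees with a polynomial on a dense set, hence everywhere. Since $\mu$ is the square of a norm, it is a positive definite quadratic form.
\end{proof}

We can now assemble the proofs.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rigid}]
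Consider a constraint of type (I). The case $M=0$ is trivial, so let $M\ne0$ have skinny SVD $U_M\Sigma_MV_M^T$, and put $J=U_MV_M^T$. The matrix $Y=\diag(J,\cK^*(J))$ lies in $\cS$, and $\norm{\cK^*(J)}<1$. So $Y$ certifies the feasible matrix $UMV^T$. By Lemma \ref{lem:basic}(a,b), the singular vectors in a skinny SVD of any minimizer $Z$ are leading singular vectors of $Y$. They therefore lie in $\spn(U)$ and $\spn(V)$. Thus $Z=UZ_{11}V^T$, and feasibility gives $Z_{11}=M$.

Consider a constraint of type (II), and let $b\ne0$. By duality $\nu(b)=|b|$, so $\cA^*(b)/|b|$ certifies every minimizer. Its leading singular pair $(u,v)$ is simple, so the only minimizer is $|b|uv^T=Yvv^T$, where $Y=\cA^*(b)$. The matrix $\operatorname{adj}(|b|^2I-Y^TY)$ is a positive multiple of $vv^T$, which gives \eqref{eq:II}.

Conversely, suppose that the minimizer is always unique. If $r\geq2$, then under either regularity hypothesis Lemmas \ref{lem:flip}, \ref{lem:local} and \ref{lem:global} give type (I). If $r=1$ and $Z^*$ is rational, Lemma \ref{lem:one} gives $\norm{\cA^*(x)}^2=x^TWx$ with $W\succ0$. By Lemma \ref{lem:basic}(c), the equivalent map $W^{-1/2}\cA$ is of type (II).
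\end{proof}

\begin{proof}[Proof of the corollaries]
For Corollary \ref{cor:two}, write $A_1=CU^T$ and $B_1=VD$, where $C,D$ are invertible and $U,V$ have orthonormal columns. Then $A_2U=0$ and $V^TB_2=0$, and the constraint becomes
\[
Z_{11}+(C^{-1}A_2U_\perp)\,Z_{22}\,(V_\perp^TB_2D^{-1})=C^{-1}XD^{-1}.
\]
The two factors around $Z_{22}$ have norms $\|A_1^\dagger A_2\|$ and $\|B_2B_1^\dagger\|$. So this is of type (I), with minimizer $UC^{-1}XD^{-1}V^T=A_1^\dagger XB_1^\dagger$.

A constraint is equivalent to a single equation $X=AZB$ exactly when $\cS$ has the form $\cP\otimes\cQ$. This is type (I) with $\cK=0$, whose minimizer lies in $\cS$ and so equals $\cA^\dagger b$. This proves sufficiency in Corollaries \ref{cor:pinv} and \ref{cor:system}. For necessity we use the elementary fact that a linear space of matrices of rank at most one has the form $\cP\otimes\cQ$, since its nonzero members share a column space or share a row space.

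In Corollary \ref{cor:pinv} we have $\cS=\cM$. For type (I), this space is $\spn(U)\otimes\spn(V)$. For type (II), its members have rank at most one.

In Corollary \ref{cor:system}, $\cS$ is spanned by rank-one matrices. Each of them is certified by its own normalization, so it lies in $\cM$. For type (I), $\cM=\spn(U)\otimes\spn(V)$ is a linear space of dimension $d$, and hence equals $\cS$. For type (II), $\norm{Y}_F^2-\norm{Y}^2$ is a positive semidefinite quadratic form on $\cS$ that vanishes on a spanning set. It is therefore zero, and all members of $\cS$ have rank at most one. Finally, a span of matrix units has the form $\cP\otimes\cQ$ exactly when their positions form a submatrix.
\end{proof}

\section{Conclusion}
We have found every linear constraint on real matrices under which the nuclear norm minimizer is always unique and rational in the data. The LRR theorem of \cite{lsy} extends to constraints that couple two opposite corners by a strict contraction. The only other possibility is the rank-one family of type (II). The key is Lemma \ref{lem:local}, which compares the certificates belonging to different sign patterns and so confines the minimizers to a fixed pair of subspaces. Our examples show that further solutions appear if uniqueness is given up, or if the formula may change across curved boundaries. We have not classified those.

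\end{document}
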